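\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\B}{{\bf B}}
\newcommand{\J}{{\bf J}}
\newcommand{\Sv}{{\bf S}}

\begin{document}

\title{Learning a Concept that Drifts Independently of the Examples:\\
Exact Optimal and Minimax Errors of the Large Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking of a moving teacher perceptron in the limit of large dimension $N$, with Gaussian inputs and a known rate of label flips. The teacher may follow any path that is independent of the examples and whose time correlations have a piecewise continuous limit. A variational problem gives the smallest generalization error available to any algorithm that does not know the orientation of the path. A polynomial-time algorithm, which stores the examples and is told nothing about the drift, approaches this error on every such path. For paths that move by at most $v/N$ per example we deduce the minimax time-averaged error. For long times and small $v$ it is asymptotic to $(8v/3\pi^3\Gamma)^{1/2}$, where $\Gamma$ is an explicit function of the noise. For random drift, the optimal online curve of Vicente, Kinouchi and Caticha is beaten at every positive time. Our upper bounds do not cover teachers that react to the student.
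\end{abstract}

\section{Introduction}

Two kinds of answer have been given to the question of how well a changing rule can be followed. Computational learning theory provides rates. If consecutive concepts from a class of VC dimension $N$ disagree on at most a fraction $\Delta$ of the inputs, the best error is of order $\sqrt{N\Delta}$ \cite{HL,Long}. For halfspaces under the uniform distribution this order can be reached in polynomial time, up to logarithms \cite{HKY}. The recent work \cite{Ma} extends the statistical rate to noisy labels, again up to logarithms. These results leave the constant open, and they do not distinguish between sequences of concepts that move at the same speed.

Statistical mechanics provides constants, but for particular models. Biehl and Schwarze \cite{BS} introduced two for the perceptron: a teacher that performs a random walk, and a teacher of bounded speed that flees from the student. Vicente, Kinouchi and Caticha \cite{VKC}, building on \cite{KC}, optimized the modulation function of a Hebbian rule for both. In the thermodynamic limit, without noise and for small drift amplitude $D$, they found the residual errors $0.45\,D^{1/3}$ and $0.63\,D^{1/4}$. Their optimum is taken over rules that keep one weight vector and use each example once.

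Here we optimize over all algorithms, and we let the teacher follow a general path. We keep the thermodynamic limit, isotropic Gaussian inputs and a known noise level. We also assume, as is customary in learning theory, that the path is independent of the examples. This includes the random walk and excludes the fleeing teacher. There are two main results.

The first (Theorem \ref{t:main}) is an exact optimum for each individual path whose two-time correlations converge. It depends only on these correlations, and they can be measured from the data. One algorithm is therefore asymptotically optimal for all such paths at once. No stochastic model of the drift is needed.

The second (Theorem \ref{t:minimax}) is the exact minimax time-averaged error over paths of bounded speed. It has a closed form when the speed is small. Without noise it is $0.41\,D^{1/4}$ in the units of \cite{VKC}, or $0.61\sqrt{N\Delta}$ in those of learning theory. To our knowledge, the sharp constant in this rate was not known for high-dimensional halfspaces. The first theorem also lowers the error for random drift from $0.45\,D^{1/3}$ to $0.42\,D^{1/3}$ and shows that no algorithm can lower it further.

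Several of the tools are borrowed. For a fixed teacher our formula reduces to the Bayes error of Opper and Haussler \cite{OH}, proved in \cite{BKMMZ}. The core of the algorithm is generalized approximate message passing \cite{Rangan}. It has been combined with smoothing in time for Markov signals \cite{ZS} and applied to change points \cite{ALV}. A related Bayes risk for finitely many correlated tasks, in a Gaussian mixture model, appears in \cite{NC}. Optimality is proved by integrating the error of the algorithm along an auxiliary Gaussian channel, as in \cite{MT,DAM}. The passage from prediction errors to total information is modeled on Duncan's identity \cite{Duncan}, and the least favorable spectrum is found by water filling, as in Pinsker's theorem \cite{Pinsker}. What we add is the path-by-path optimum, its attainment without knowledge of the drift, and the minimax constant.

Section II sets up the variational problem, analyzes the algorithm with known correlations and proves the lower bound. Section III treats random and speed-limited drift and the drift exponents. Section IV estimates the correlations, which completes the algorithm. Section V applies the result to piecewise constant rules, and Section VI concludes.

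\section{The variational problem}

\subsection{Preliminary definitions}

At step $\mu=1,2,\dots$ the student receives an input $\Sv^\mu\sim\mathcal N(0,I_N)$ and the label
\[
\sigma^\mu=\zeta^\mu\sign(\B^\mu\cdot\Sv^\mu),\qquad |\B^\mu|=1 .
\]
The sign $\zeta^\mu$ equals $-1$ with probability $\chi\in[0,1/2)$. The inputs, the signs and the path $(\B^\mu)$ are mutually independent. An \emph{algorithm} is any measurable, possibly randomized, map from the first $p=\lfloor\alpha N\rfloor$ examples to a classifier of $\R^N$. Its generalization error $e_G$ is the probability that the classifier disagrees with $\sign(\B^p\cdot\Sv)$ on a fresh input. For the classifier $\sign(\J\cdot\Sv)$ we have $e_G=\frac1\pi\arccos(\J\cdot\B^p/|\J|)$.

Let $t\mapsto k_t$ be a curve of unit vectors in a separable Hilbert space. We assume that it is left continuous, has right limits, and has finitely many jumps in bounded intervals. We say that the path has \emph{correlation function} $K(t,t')=\langle k_t,k_{t'}\rangle$ if, for every $T$,
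\begin{equation}\label{e:corr}
\max_{\mu,\mu'\le TN}\big|\B^\mu\cdot\B^{\mu'}-K(\mu/N,\mu'/N)\big|\to0
\end{equation}
in probability as $N\to\infty$. In the proofs we may take the path to be deterministic, by conditioning on it and passing to subsequences. We write $o_P(1)$ for a quantity that tends to zero in probability as $N\to\infty$.

Put $\kappa=1-2\chi$, let $\varphi$ be the standard normal density, and let $\Psi(t)=\chi+\kappa\int_{-\infty}^t\varphi$. For $0<\epsilon\le1$, take independent $x\sim\mathcal N(0,1-\epsilon)$ and $y-x\sim\mathcal N(0,\epsilon)$, and let $\sigma=\zeta\sign y$. Then $P(\sigma|x)=\Psi(\sigma x/\sqrt\epsilon)$. Define
\begin{gather*}
W(x,\sigma;\epsilon)=\partial_x\log\Psi(\sigma x/\sqrt\epsilon),\qquad F(\epsilon)=\E W^2,\qquad U(\epsilon)=H(\sigma|x)-h(\chi),\\
U^*(f)=\sup_{0<\epsilon\le1}\Big[U(\epsilon)-\frac{f\epsilon}2\Big],\qquad
\Gamma=\frac{\kappa^2}{\sqrt{2\pi}}\int\frac{\varphi(t)^2\,dt}{\Psi(t)\Psi(-t)} .
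\end{gather*}
Here $H$ is the Shannon entropy and $h$ the binary entropy function, both in nats. Up to scale, $W$ is the optimal modulation function of \cite{KC,VKC}. Without noise, $\Gamma\approx0.7206$.

\begin{lemma}\label{l:scalar}
\begin{enumerate}
\item[(i)] $\E[W|x]=0$, $\E[y-x\,|\,x,\sigma]=\epsilon W$ and $\E\,\partial_xW=-F$.
\item[(ii)] $F$ is positive and strictly decreasing, $\epsilon F(\epsilon)$ is increasing, and $F\sim\Gamma/\sqrt\epsilon$ as $\epsilon\to0$.
\item[(iii)] $U'=F/2$ and $U(0+)=0$. Hence $U$ is increasing and concave, $U\sim\Gamma\sqrt\epsilon$ as $\epsilon\to0$, and $U^*(f)\sim\Gamma^2/2f$ as $f\to\infty$.
\item[(iv)] For $\epsilon$ bounded away from zero, $|\partial_xW|\le C$ and $|W|+|\partial_\epsilon W|\le C(1+|x|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by differentiating $\sum_\sigma P(\sigma|x)=1$ and by Gaussian integration by parts. Let $w(t)=1/[\Psi(t)\Psi(-t)]$ and let $g$ be standard normal. Then
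\[
F=\frac{\kappa^2}{\epsilon}\,\E\,(\varphi^2w)\Big(g\sqrt{\tfrac{1-\epsilon}{\epsilon}}\Big)
=\frac{\kappa^2}{2\pi\sqrt{\epsilon(2-\epsilon)}}\,\E\,w\Big(g\sqrt{\tfrac{1-\epsilon}{2-\epsilon}}\Big).
\]
Since $w$ increases with $|t|$, the second expression shows that $F$ decreases. It also gives the asymptotics. The function
\[
\frac1{\varphi^2w}=\frac{\chi(1-\chi)}{\varphi(t)^2}+\kappa^2\int_0^\infty\!\!\int_0^\infty\cosh\big(t(a-b)\big)\,e^{-(a^2+b^2)/2}\,da\,db
\]
increases with $|t|$, so the first expression shows that $\epsilon F$ increases.

The function $P=\Psi(x/\sqrt\epsilon)$ solves $\partial_\epsilon P=\frac12\partial_x^2P$. As $x$ has variance $1-\epsilon$, this gives $U'=-\frac12\E[h''(P)(\partial_xP)^2]=F/2$, and (iii) follows. Part (iv) holds because $(\log\Psi)''$ is bounded.
\end{proof}

The order parameter will be an operator $R$ on the Hilbert space. Call $R$ \emph{admissible} if it is self-adjoint and $\epsilon_0\le R\le1$ for some $\epsilon_0>0$. Write $\epsilon_R(k)=\langle k,Rk\rangle$.

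\begin{theorem}\label{t:main}
Suppose that the path is independent of the examples and has correlation function $K$. Let $\alpha>0$. The equation
\begin{equation}\label{e:fp}
R^{-1}=1+\int_0^\alpha F\big(\epsilon_R(k_t)\big)\,k_t\otimes k_t\,dt
\end{equation}
has a unique admissible solution $R_\alpha$. Put $\epsilon_K(\alpha)=\langle k_\alpha,R_\alpha k_\alpha\rangle$ and
\[
e_K(\alpha)=\frac1\pi\arcsin\sqrt{\epsilon_K(\alpha)} .
\]
\begin{enumerate}
\item[(a)] The algorithm $\mathcal A(n,L)$ of Section IV uses only the examples, the noise level $\chi$ and two integers $n,L$. It takes $O(pN)$ operations for fixed $n,L$, and its error satisfies
\[
\lim_{n\to\infty}\ \limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \E\,|e_G-e_K(\alpha)|=0 .
\]
\item[(b)] Let the whole path be rotated by an independent, uniformly distributed orthogonal matrix. Then every algorithm, even one that is told the unrotated path, has $\liminf_{N}\E\,e_G\ge e_K(\alpha)$.
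\end{enumerate}
\end{theorem}

The rotation in (b) excludes algorithms that have the teacher built in. It changes nothing if the algorithm commutes with rotations, or if the law of the path is rotation invariant.

Equation (\ref{e:fp}) has a simple reading. Observe a scalar Gaussian process of covariance $K$ on $[0,\alpha]$, in white noise of precision $f(t)$. Its posterior variance at time $t$ is $\epsilon_R(k_t)$, where $R^{-1}=1+\int f\,k_t\otimes k_t\,dt$. The equation requires the precision at each time to be $F$ of that variance.

\subsection{The macroscopic equation and its functional}

We need (\ref{e:fp}) in a more general form. Let $\tau$ be a measure of finite mass $|\tau|$ on the unit sphere of the Hilbert space. The case above is $\tau_\alpha=\int_0^\alpha\delta_{k_t}dt$. Let $s\ge0$ be a further parameter, which is nonzero only when the space has finite dimension. Set
\begin{align*}
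\mathcal T(R)&=\Big[1+s+\int F\big(\epsilon_R(k)\big)\,k\otimes k\,d\tau\Big]^{-1},\\
\mathcal G(R)&=\tfrac12\tr\big[(1+s)R-1-\log R\big]+\int U\big(\epsilon_R(k)\big)\,d\tau .
\end{align*}
The functional $\mathcal G$ is defined on admissible $R$ with $1-R$ of trace class. We omit $s$ from the notation when it is zero.

\begin{lemma}\label{l:fp}
\begin{enumerate}
\item[(i)] $\mathcal T$ has a unique admissible fixed point $R_{\tau,s}$, and the iterates of any admissible operator converge to it geometrically. For the starting point $1/(1+s)$, the rate and a lower bound $\epsilon_0$ on the iterates depend only on $\chi$ and on upper bounds for $|\tau|$ and $s$.
\item[(ii)] $R_{\tau,s}$ minimizes $\mathcal G$. We denote the minimum by $\Phi(\tau,s)$.
\item[(iii)] $R_{\tau,s}$ decreases when mass is added to $\tau$. Both $R_{\tau,s}$ and $\Phi(\tau,s)$ change by $O(\eta)$ if a mass $\eta$ is added, if the points of $\tau$ are moved by a mean distance $\eta$, or, in fixed finite dimension, if $s$ changes by $\eta$.
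\end{enumerate}
\end{lemma}

\begin{proof}
Since $\epsilon F(\epsilon)\to0$, every small $\epsilon_0$ satisfies $\epsilon_0[1+s+|\tau|F(\epsilon_0)]\le1$. Then $\mathcal T$ maps $\mathcal C=\{\epsilon_0\le R\le1\}$ into itself. On $\mathcal C$, Thompson's metric \cite{Thompson}
\[
d(R,R')=\sup_{|k|=1}|\log\epsilon_R(k)-\log\epsilon_{R'}(k)|
\]
is equivalent to the operator norm. By Lemma \ref{l:scalar}(ii), $\log F$ is $1$-Lipschitz in $\log\epsilon$.

Fix $R,R'\in\mathcal C$ at distance $d$. For $0\le u\le1$ put
\[
\Sigma_u=\int F(\epsilon_R)^{1-u}F(\epsilon_{R'})^u\,k\otimes k\,d\tau,\qquad Q_u=(1+s+\Sigma_u)^{-1}\in\mathcal C .
\]
Then $\pm\partial_u\Sigma_u\le d\,\Sigma_u$ and $Q_u\Sigma_uQ_u\le Q_u-Q_u^2\le(1-\epsilon_0)Q_u$. Hence $|\partial_u\log\langle k,Q_uk\rangle|\le(1-\epsilon_0)d$. So $\mathcal T$ is a contraction of $\mathcal C$, which proves (i).

Replace $U$ in $\mathcal G$ by its tangent at $\epsilon_R(k)$. By concavity this gives a majorant that touches $\mathcal G$ at $R$. Because $U'=F/2$, the majorant is minimized at $\mathcal T(R)$. Thus $\mathcal G(\mathcal TR)\le\mathcal G(R)$. The weights $F(\epsilon_R)$ converge uniformly along the iteration, so the iterates converge in trace norm. This proves (ii).

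The map $\mathcal T$ is increasing in $R$ and decreasing in $\tau$, which gives the monotonicity. Each perturbation in (iii) changes $\mathcal T$ and $\mathcal G$ by $O(\eta)$ uniformly on $\mathcal C$. The fixed point of the contraction and the minimum therefore change by $O(\eta)$.
\end{proof}

We record three consequences. Using each minimizer as a trial operator for the other problem gives, for $\tau'\ge0$,
\begin{equation}\label{e:sandwich}
\int U(\epsilon_{R_{\tau+\tau'}})\,d\tau'\ \le\ \Phi(\tau+\tau')-\Phi(\tau)\ \le\ \int U(\epsilon_{R_\tau})\,d\tau' .
\end{equation}
The same comparison applies to $s$. With the continuity in (iii), it follows that
\begin{equation}\label{e:duncan}
\Phi(\tau_T)=\int_0^TU\big(\epsilon_K(t)\big)\,dt,\qquad \partial_s\Phi(\tau,s)=\tfrac12\tr R_{\tau,s}.
\end{equation}
Finally, insert $U(\epsilon)\le f\epsilon/2+U^*(f)$ in $\mathcal G$ and minimize over $R$. For every bounded function $f\ge0$ we get
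\begin{equation}\label{e:dual}
\Phi(\tau)\le\tfrac12\log\det\Big(1+\int f\,k\otimes k\,d\tau\Big)+\int U^*(f)\,d\tau,
\quad\text{with equality for } f=F(\epsilon_{R_\tau}).
\end{equation}

\subsection{From the examples to the macroscopic dynamics}

Divide the examples into $L$ consecutive blocks, and attach to block $l$ a unit vector $c_l\in\R^L$. Let $c_\mu$ denote the vector of the block that contains $\mu$. The student keeps an $N\times L$ matrix $M^j$ and an $L\times L$ matrix $R_j$, where $j$ counts sweeps through the data:
\begin{equation}\label{e:amp}
\begin{aligned}
\epsilon^j_\mu&=c_\mu\cdot R_jc_\mu, &
x^j_\mu&=\Sv^\mu\cdot M^jc_\mu-\epsilon^j_\mu W^{j-1}_\mu,\\
W^j_\mu&=W(x^j_\mu,\sigma^\mu;\epsilon^j_\mu), &
\Sigma_{j+1}&=\frac1N\sum_\mu F(\epsilon^j_\mu)\,c_\mu c_\mu^{\sf T},\\
R_{j+1}&=(1+s+\Sigma_{j+1})^{-1},\quad &
M^{j+1}&=\Big(Y+M^j\Sigma_{j+1}+\frac1N\sum_\mu W^j_\mu\,\Sv^\mu c_\mu^{\sf T}\Big)R_{j+1}.
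\end{aligned}
\end{equation}
The initial values are $R_0=1/(1+s)$, $M^0=YR_0$ and $W^{-1}=0$. The actual student has $s=0$ and $Y=0$. The side information $Y$ is needed only for the lower bound.

The iteration is stable in the following sense. Give $M$ the Frobenius norm, and give vectors indexed by $\mu$ the norm $(N^{-1}\sum_\mu x_\mu^2)^{1/2}$. Let $\sf S$ be the $p\times N$ matrix of inputs. The map $M\mapsto(\Sv^\mu\cdot Mc_\mu)_\mu$ and its adjoint $W\mapsto N^{-1}\sum_\mu W_\mu\Sv^\mu c_\mu^{\sf T}$ have norm at most $\|{\sf S}\|/\sqrt N$. This is below $2+\sqrt\alpha$ with probability tending to one. By Lemmas \ref{l:scalar}(iv) and \ref{l:fp}(i), on this event one sweep is Lipschitz in $(M^j,W^{j-1})$, \emph{with a constant independent of $N$ and $L$}.

We use the state evolution theorem \cite{BM,JM,GB} in the following form.

\medskip\noindent{\bf State evolution.} {\it Let $\sf G$ be a $p\times N$ standard Gaussian matrix, with $p/N\to\alpha$. Attach data $a_i$ to its columns and $b_\mu$ to its rows, independent of $\sf G$. Suppose that their empirical laws converge in the quadratic Wasserstein distance $\mathcal W_2$ to the laws of $a$ and $b$. Let $\phi_j(r,a)$ and $\psi_j(u,b)$ take values in $\R^L$ and be Lipschitz, apart from an arbitrary dependence on components of $b$ with finitely many values. Apply them row by row in the recursion
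\[
u^j=\frac{{\sf G}\,\phi_j(r^j,a)}{\sqrt N}-\psi_{j-1}(u^{j-1},b)\,{\sf P}_j^{\sf T},\qquad
r^{j+1}=\frac{{\sf G}^{\sf T}\psi_j(u^j,b)}{\sqrt N}-\phi_j(r^j,a)\,{\sf Q}_j^{\sf T},
\]
started from $r^0=0$ and $\psi_{-1}=0$. Here ${\sf P}_j=\E\,\partial_r\phi_j({\sf r}^j,a)$ and ${\sf Q}_j=\alpha\,\E\,\partial_u\psi_j({\sf u}^j,b)$. The vectors ${\sf u}^j\sim\mathcal N(0,\E\phi_j\phi_j^{\sf T})$ and ${\sf r}^{j+1}\sim\mathcal N(0,\alpha\E\psi_j\psi_j^{\sf T})$ are independent of $b$ and of $a$ respectively, and ${\sf r}^0=0$. Then the empirical laws of $(u^j_\mu,b_\mu)$ and $(r^j_i,a_i)$ converge in $\mathcal W_2$, in probability, to the laws of $({\sf u}^j,b)$ and $({\sf r}^j,a)$.}

\medskip\noindent Singular covariances are allowed. They reduce to the regular case by adding a small independent Gaussian noise to $\phi_j$ and $\psi_j$, since the recursion is Lipschitz.

A \emph{step teacher} equals $Xc_l$ throughout block $l$, where $X$ is an $N\times L$ matrix with orthonormal columns. Suppose that block $l$ contains $m_lN+o(N)$ examples, and put $\tau=\sum_lm_l\delta_{c_l}$. Let $Y=sX+\sqrt{s/N}\,Z$, with $Z$ an independent standard Gaussian matrix. The matrices $R_j$ converge to the iterates of $\mathcal T$, and we use the same names for the limits.

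\begin{lemma}\label{l:se}
For a step teacher and fixed $j$, both $X^{\sf T}M^j$ and $(M^j)^{\sf T}M^j$ tend to $1-R_j$ in probability. The empirical law of the fields $x^j_\mu$ in block $l$ tends in $\mathcal W_2$ to $\mathcal N(0,1-c_l\cdot R_jc_l)$.
\end{lemma}

\begin{proof}
The iteration commutes with rotations of $\R^N$, so let $X$ consist of the first $L$ coordinate vectors. Let $z_\mu$ be the first $L$ coordinates of $\Sv^\mu$, and let $\sf G$ hold the others. Then $b_\mu=(z_\mu,\sigma^\mu,c_\mu)$ is independent of $\sf G$.

Modify (\ref{e:amp}) by resetting the top $L\times L$ block of $M^j$ to $1-R_j$ at every sweep. Let $a_i$ be the remaining rows of $Z$, and take
\[
\phi_j=R_j(r+\sqrt s\,a),\qquad
\psi_j=W\big(c\cdot u+c\cdot(1-R_j)z,\ \sigma;\ c\cdot R_jc\big)\,c .
\]
The lower rows of $M^j$ are then $\phi_j/\sqrt N$ in the recursion above, provided that ${\sf P}_j=R_j$ and ${\sf Q}_j=-\Sigma_{j+1}$. The first identity is clear.

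For the second, suppose inductively that ${\sf r}^j\sim\mathcal N(0,\Sigma_j)$, with $\Sigma_0=0$. Then ${\sf u}^j$ has covariance $R_j(\Sigma_j+s)R_j=R_j-R_j^2$. Fix a block, and put
\[
\epsilon=c\cdot R_jc,\qquad x=c\cdot{\sf u}^j+c\cdot(1-R_j)z,\qquad y=c\cdot z .
\]
Then $\E x^2=\E xy=1-\epsilon$ and $\E y^2=1$. So $(x,y,\sigma)$ is the scalar model of Lemma \ref{l:scalar}. Part (i) of that lemma gives ${\sf Q}_j=-\Sigma_{j+1}$ and ${\sf r}^{j+1}\sim\mathcal N(0,\Sigma_{j+1})$, which closes the induction.

It remains to check that the resetting is harmless. We have $\E[z(y-x)]=R_jc$ and $\E[Wx]=0$. Regressing $z$ on the independent variables $x$ and $y-x$ therefore gives $\E[Wz]=F(\epsilon)R_jc$. Before it is reset, the top block of $M^{j+1}$ thus tends to
\[
\big[s+(1-R_j)\Sigma_{j+1}+R_j\Sigma_{j+1}\big]R_{j+1}=1-R_{j+1}.
\]
Each reset is an $o_P(1)$ perturbation, and by stability the original and modified iterates differ by $o_P(1)$. Finally, $(M^j)^{\sf T}M^j\to(1-R_j)^2+R_j-R_j^2=1-R_j$.
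\end{proof}

We now approximate a general path by a step teacher. Cut $(0,\alpha]$ into $L$ equal intervals, and let $\bar k_l$ be the mean of $k_t$ on the $l$th. Let $K^{(L)}$ be the matrix with off-diagonal entries $\langle\bar k_l,\bar k_{l'}\rangle$ and unit diagonal. It is the Gram matrix of the unit vectors
\[
k'_l=\bar k_l+\sqrt{1-|\bar k_l|^2}\;e_l ,
\]
where the $e_l$ are orthonormal and orthogonal to all the means. On interval $l$ the mean of $|k_t-k'_l|^2$ is $2(1-|\bar k_l|^2)$. Also $|k_\alpha-k'_L|$ is at most twice the oscillation of the curve on the last interval. Let $\eta_L$ be the sum of the root mean square distance over $(0,\alpha]$ and this last bound. Then $\eta_L\to0$ as $L\to\infty$, and $\eta_L\le Cv\alpha/L$ if the curve is $v$-Lipschitz.

From now on, let $c_l$ be the columns of $(K^{(L)})^{1/2}$. Apply the same construction to the vectors $\B^\mu$, in $L$ blocks of equal size up to rounding. By (\ref{e:corr}) it yields unit vectors whose Gram matrix tends to $K^{(L)}$. Their polar decomposition gives a matrix $X$ such that the step teacher $Xc_l$ is within $\eta_L+o(1)$ of the path, both in root mean square and at $\mu=p$. Two unit vectors at distance $\eta$ label a Gaussian input differently with probability at most $\eta/2$. Using the same inputs and flips for both teachers, we conclude:
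\begin{equation}\label{e:labels}
\text{the two label sequences differ in a fraction at most }\eta_L+o_P(1)\text{ of the places.}
\end{equation}

\begin{lemma}\label{l:path}
Run $n$ sweeps of (\ref{e:amp}) with $s=0$ on the true examples. Use unit vectors $\hat c_l$, possibly dependent on the data, that tend to $c_l$ in probability. If $\eta_L\le1$, then both $\J\cdot\B^p$ and $|\J|^2$, where $\J=M^n\hat c_L$, are within
\[
C\gamma^n+C_n\eta_L^{1/4}+o_P(1)
\]
of $1-\epsilon_K(\alpha)$. The constants $C$, $C_n$ and $\gamma<1$ depend only on $\chi$ and on an upper bound for $\alpha$, and $C_n$ also on $n$.
\end{lemma}

\begin{proof}
Compare with the run that uses the $c_l$ and the labels of the step teacher, and let $x_\mu$ be its fields at some sweep. By Lemma \ref{l:scalar}(iv), replacing $c_l$ by $\hat c_l$ perturbs a sweep by $o_P(1)$. Changing the labels perturbs $W$ by a vector of squared norm at most $CN^{-1}\sum(1+x_\mu^2)$, summed over the changed labels. Split this sum at $|x_\mu|=\eta_L^{-1/4}$. By (\ref{e:labels}) and the Gaussian limit law in Lemma \ref{l:se}, it is at most $C\eta_L^{1/2}+o_P(1)$.

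By stability, the two matrices $M^n$ differ by at most $C_n\eta_L^{1/4}+o_P(1)$. For the step teacher, Lemma \ref{l:se} gives the value $1-c_L\cdot R_nc_L$ for both quantities. By Lemma \ref{l:fp}(i) and (iii), $c_L\cdot R_nc_L$ is within $C\gamma^n+C\eta_L$ of $\epsilon_K(\alpha)$.
\end{proof}

We may normalize $\J$, because (\ref{e:fp}) gives
\begin{equation}\label{e:pos}
1-\epsilon_K(\alpha)\ge\epsilon_0F(1)\int_0^\alpha K(t,\alpha)^2\,dt>0 .
\end{equation}
The overlap $\J\cdot\B^p/|\J|$ thus approaches $\sqrt{1-\epsilon_K(\alpha)}$, and the error approaches $e_K(\alpha)$. This proves Theorem \ref{t:main}(a), except for the construction of the $\hat c_l$. That is done in Section IV.

\subsection{Optimality among all algorithms}

For a deterministic path that is rotated uniformly at random, let
\[
\mathcal I_N=\frac1N\big[H(\sigma^1,\dots,\sigma^p\,|\,{\sf S})-p\,h(\chi)\big].
\]
This is the information, per weight, that the examples carry about the rotation. Write $\mathcal D$ for the examples.

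\begin{lemma}\label{l:info}
For a step teacher with uniformly distributed $X$, we have $\mathcal I_N\to\Phi(\tau)$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Expand the entropy by the chain rule. Consider the label at time $\lfloor tN\rfloor$, inside block $l$, and let $\tau_t$ be the part of $\tau$ that precedes it. Its entropy given its input and the past is at most $H(\sigma|x)$. Here $x$ is the normalized field of the student $M^nc_l$ built from the past. If $\rho$ is the overlap of this student with the teacher, then $P(\sigma=1|x)=\E_\rho\Psi(\rho x/\sqrt{1-\rho^2})$.

By Lemma \ref{l:se}, $H(\sigma|x)$ tends to $h(\chi)+U(\epsilon_{R_{\tau_t}}(c_l))$ as $N\to\infty$ and then $n\to\infty$. Integrating over $t$ and using (\ref{e:duncan}) gives $\limsup\mathcal I_N\le\Phi(\tau)$.

\emph{Lower bound.} Introduce the side information $Y=Y_s$. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that
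\[
\frac{d}{ds}I(X;Y_s|\mathcal D)=\frac N2\,\E\big\|X-\E[X|\mathcal D,Y_s]\big\|_F^2 .
\]
By Lemma \ref{l:se}, $\|X-M^n\|_F^2\to\tr R_n$. Projecting $M^n$ on the ball of radius $\sqrt L$ does not increase the distance and makes it bounded. Hence the expectation above has upper limit at most $\tr R_{\tau,s}$. By (\ref{e:duncan}),
\begin{equation}\label{e:area}
\limsup_N\frac1NI(X;Y_s|\mathcal D)\le\Phi(\tau,s)-\Phi(\tau).
\end{equation}

Next, write $X=Z'(Z'^{\sf T}Z')^{-1/2}$ with $Z'$ standard Gaussian, so that $\E\|\sqrt NX-Z'\|_F^2=o(N)$. By convexity of relative entropy, the law of $\sqrt{sN}X+Z$ has relative entropy $o(N)$ with respect to the Gaussian law of $\sqrt sZ'+Z$. Their second moments agree, so their entropies differ by $o(N)$. Thus $I(X;Y_s)/N\to\frac L2\log(1+s)$.

The trial operator $1/(1+s)$ gives $\Phi(\tau,s)\le\frac L2\log(1+s)+|\tau|\,U(1/(1+s))$. Since $N\mathcal I_N=I(X;\mathcal D)\ge I(X;Y_s)-I(X;Y_s|\mathcal D)$, inequality (\ref{e:area}) yields
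\[
\liminf_N\mathcal I_N\ge\Phi(\tau)-|\tau|\,U\big(1/(1+s)\big).
\]
Now let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Two binary sequences of length $p$ that differ in an expected fraction at most $\eta\le1/2$ of the places have conditional entropies within $p\,h(\eta)$. Combine this with (\ref{e:labels}) and Lemmas \ref{l:info} and \ref{l:fp}(iii), and let $L\to\infty$. We obtain $\mathcal I_N\to\Phi(\tau_\alpha)$ for the true path. If we append $\lfloor\beta N\rfloor$ examples labeled by the final teacher $\B^p$, the same argument gives the limit $\Phi(\tau_\alpha+\beta\delta_{k_\alpha})$.

Let $(\Sv,\sigma)$ be one appended example. Each appended label adds at most $H(\sigma|\Sv,\mathcal D)$ to the entropy. Use the left side of (\ref{e:sandwich}), divide by $\beta$ and let $\beta\to0$:
\[
\liminf_NH(\sigma|\Sv,\mathcal D)\ge h(\chi)+U\big(\epsilon_K(\alpha)\big).
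\]
Let $x=\J\cdot\Sv/|\J|$ for the student of Lemma \ref{l:path} with $\hat c_l=c_l$. As $N$, $L$ and $n$ tend to infinity in this order, $H(\sigma|x)$ tends to the right side of the last inequality. Hence $I(\sigma;\Sv,\mathcal D\,|\,x)\to0$. By Pinsker's inequality,
\[
\E\big|P(\sigma=1|\Sv,\mathcal D)-P(\sigma=1|x)\big|\to0 .
\]
The best guess of $\sigma$ from $x$ errs with probability tending to $\chi+\kappa e_K(\alpha)$. So no guess based on $(\Sv,\mathcal D)$ does asymptotically better. A classifier with generalization error $e_G$ mispredicts $\sigma$ with probability $\chi+\kappa e_G$, and the claim follows.
\end{proof}

\section{Tracking particular drifts}

\subsection{Random drift}

For stationary drifts, the residual error reduces to a minimization over one number.

\begin{corollary}\label{c:stat}
Let $K(t,t')=\frac1{2\pi}\int\Lambda(\omega)e^{i\omega(t-t')}d\omega$, with $\Lambda\ge0$ bounded and $K(t,t)=1$. Then $e_K(\alpha)$ decreases to $e^\infty=\frac1\pi\arcsin\sqrt{\epsilon^\infty}$, where
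\begin{equation}\label{e:stat}
U(\epsilon^\infty)=\inf_{f>0}\Big[\frac1{4\pi}\int\log\big(1+f\Lambda(\omega)\big)\,d\omega+U^*(f)\Big].
\end{equation}
\end{corollary}

\begin{proof}
Let $\epsilon(t;T)=\epsilon_{R_T}(k_t)$. By stationarity and Lemma \ref{l:fp}(iii), this is a decreasing function of the two distances $t$ and $T-t$. So $\epsilon_K(T)$ decreases, and (\ref{e:duncan}) gives $U(\epsilon^\infty)=\lim\Phi(\tau_T)/T$.

Let $K_T$ be the integral operator with kernel $K$ on $L^2[0,T]$. It has the same nonzero spectrum as $\int_0^Tk_t\otimes k_t\,dt$. For bounded integrable $\Lambda$, the Kac--Murdock--Szeg\H o theorem \cite{KMS} states that
\[
\frac1T\log\det(1+fK_T)\to\frac1{2\pi}\int\log(1+f\Lambda)\,d\omega .
\]
Taking $f$ constant in (\ref{e:dual}) shows that the left side of (\ref{e:stat}) is at most the right side.

Conversely, $F(\epsilon(t;T))$ increases to a limit $\bar f$ as both distances grow. For $f<\bar f$ there is $r$ such that $F(\epsilon(t;T))\ge f$ on $[r,T-r]$. Since $U^*$ is nonnegative and decreasing, the equality case of (\ref{e:dual}) gives
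\[
\Phi(\tau_T)\ge\tfrac12\log\det(1+fK_{T-2r})+T\,U^*(\bar f),
\]
where $U^*(\infty)=0$. Divide by $T$, let $T\to\infty$, and then let $f\uparrow\bar f$. This shows that $\bar f$ is finite and proves the reverse inequality.
\end{proof}

In the random drift of \cite{BS,VKC}, the teacher starts uniformly on the sphere, and $\B^{\mu+1}$ is the normalization of $\B^\mu+\sqrt{2D}\,\xi^\mu/N$ with $\xi^\mu$ standard Gaussian. For fixed $\mu'\le\mu$, one step multiplies $\B^{\mu'}\cdot\B^\mu$ by $1-D/N$. It also adds a martingale increment of variance $O(N^{-2})$ and a remainder of mean size $O(N^{-3/2})$. Doob's inequality, applied for $\mu'/N$ on a fine grid, gives (\ref{e:corr}) with $K=e^{-D|t-t'|}$.

Thus $\Lambda=2D/(D^2+\omega^2)$. For every $D>0$ and $\chi<1/2$, the best residual error of any algorithm is given by
\[
U(\epsilon^\infty)=\inf_{f>0}\Big[\tfrac12\big(\sqrt{D^2+2Df}-D\big)+U^*(f)\Big].
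\]

In our notation, with $\epsilon_{\rm on}=1-\rho^2$, the optimal online curve of \cite{VKC} solves
\begin{equation}\label{e:vkc}
\frac{d\epsilon_{\rm on}}{d\alpha}=2D(1-\epsilon_{\rm on})-F(\epsilon_{\rm on})\,\epsilon_{\rm on}^2,\qquad\epsilon_{\rm on}(0)=1 .
\end{equation}
We claim that $\epsilon_K(\alpha)<\epsilon_{\rm on}(\alpha)$ for every $\alpha>0$. Equation (\ref{e:vkc}) is the Riccati equation for the filtering variance of an Ornstein--Uhlenbeck process observed with precision $f=F(\epsilon_{\rm on})$. Let $R^{-1}=1+\int_0^\alpha f\,k_t\otimes k_t\,dt$. The variance $\epsilon_R(k_t)$ also uses the observations after $t$. It therefore equals $\epsilon_{\rm on}(t)$ at $t=\alpha$ and is strictly smaller before.

Hence $\mathcal T(R)\le R$, and the iterates decrease to $R_\alpha$. After one iteration, the variance at $\alpha$ is given by the Riccati equation with a strictly larger precision. This proves the claim. The gain comes from reweighting old examples once the teacher who labeled them is better known.

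\subsection{Deterministic drift of bounded speed}

Now let the path be any fixed sequence with $|\B^{\mu+1}-\B^\mu|\le v/N$. It may be chosen with knowledge of the algorithm. The constraint $\B^{\mu+1}\cdot\B^\mu=1-D/N^2$ of \cite{VKC} corresponds to $v=\sqrt{2D}$. The drift rate of learning theory is $\Delta\simeq v/(\pi N)$. Define
\[
\mathcal E_N(v,T)=\inf_{\rm algorithms}\ \sup_{\rm paths}\ \frac1{\lfloor TN\rfloor}\sum_{p\le TN}\E\,e_G(p).
\]

\begin{theorem}\label{t:minimax}
Fix $\chi<1/2$. For all $v,T>0$,
\begin{equation}\label{e:mm}
\lim_{N\to\infty}\mathcal E_N(v,T)=\mathcal E(v,T):=\sup_K\frac1T\int_0^Te_K(\alpha)\,d\alpha ,
\end{equation}
where $K$ ranges over the correlation functions of $v$-Lipschitz curves. The algorithms $\mathcal A(n,L)$ come arbitrarily close to this value. The upper and lower limits of $\mathcal E(v,T)$ as $T\to\infty$ are both
\begin{equation}\label{e:const}
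(1+o(1))\sqrt{\frac{8v}{3\pi^3\Gamma}}\qquad\text{as }v\to0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The limit in $N$.} Given a $v$-Lipschitz curve on $[0,T]$, project it on the first $N$ vectors of an orthonormal basis. The smallest norm $\beta_N$ of the projection tends to one. Normalizing the projected curve and slowing it by the factor $\beta_N$ gives an allowed path with correlation function $K$. All its rotations are allowed too. Theorem \ref{t:main}(b) and Fatou's lemma give the lower bound in (\ref{e:mm}).

For the upper bound, fix $n,L$ and choose for each $N$ a nearly worst path for $\mathcal A(n,L)$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which (\ref{e:corr}) holds for a $v$-Lipschitz curve. The bounds in Lemma \ref{l:path} and (\ref{e:pos}) are uniform over such curves and over $\alpha\in[\alpha_0,T]$. Times below $\alpha_0$ contribute at most $\alpha_0/T$. Integrate over $\alpha$, and let $L\to\infty$, $n\to\infty$ and $\alpha_0\to0$ in turn.

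\emph{Reduction to $\Phi$.} Let $\ell=v^{-2/3}$ and $\alpha\ge\ell$. Let $\bar k$ be the mean of $k_t$ over $[\alpha-\ell,\alpha]$. Then $|k_\alpha-\bar k|\le v\ell$, and (\ref{e:fp}) gives $R_\alpha^{-1}\ge1+F(1)\ell\,\bar k\otimes\bar k$. Therefore
\begin{equation}\label{e:small}
\sqrt{\epsilon_K(\alpha)}=|R_\alpha^{1/2}k_\alpha|\le v\ell+(F(1)\ell)^{-1/2}\le Cv^{1/3}.
\end{equation}
So $U(\epsilon_K)=(1+o(1))\pi\Gamma e_K$ as $v\to0$, uniformly in $K$ and $\alpha\ge\ell$. By (\ref{e:duncan}),
\begin{equation}\label{e:red}
\frac1T\int_0^Te_K\,d\alpha=(1+o(1))\frac{\Phi(\tau_T)}{\pi\Gamma T}+O(\ell/T).
\end{equation}
Put $\Omega=(3\pi\Gamma v/2)^{1/2}$ and $f=\Gamma\Omega/v$. Then $f\to\infty$ as $v\to0$, and
\begin{equation}\label{e:par}
\frac{fv^2}{2\Omega^2}=\frac{\Gamma^2}{2f}=\frac\Omega{3\pi}.
\end{equation}
Since $4\Omega/(3\pi^2\Gamma)$ equals the square root in (\ref{e:const}), it suffices to show that the largest value of $\Phi(\tau_T)/T$ is asymptotic to $4\Omega/(3\pi)$.

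\emph{No curve is harder.} Let $K_{ii}$ be the diagonal entries of $K_T$ in the cosine basis of $L^2[0,T]$, with frequencies $\omega_i=\pi i/T$. Then $K_{00}\le T$. Expanding $\dot k_t$ in sines gives $\sum_i\omega_i^2K_{ii}\le v^2T$.

For $z\ge0$ and $u>0$ we have $\log(1+z)\le uz+\vartheta(u)$, where $\vartheta(u)=u-1-\log u$ for $u<1$ and $\vartheta(u)=0$ otherwise. Apply Hadamard's inequality, and then this bound with $u=\omega_i^2/\Omega^2$ for $i\ge1$. The function $\vartheta$ decreases and $\int_0^1\vartheta(x^2)\,dx=4/3$, so
\[
\log\det(1+fK_T)\le\sum_{i\ge0}\log(1+fK_{ii})\le\log(1+fT)+\frac{fv^2T}{\Omega^2}+\frac{4\Omega T}{3\pi}.
\]
By (\ref{e:dual}), (\ref{e:par}) and Lemma \ref{l:scalar}(iii),
\[
\limsup_{T\to\infty}\ \sup_K\frac{\Phi(\tau_T)}T\le\frac\Omega{3\pi}+\frac{2\Omega}{3\pi}+U^*(f)=(1+o(1))\frac{4\Omega}{3\pi}.
\]

\emph{A curve that is this hard.} Fix $\eta\in(0,1)$. Now put $\omega_i=2\pi i/T$ and $x_i=\omega_i/\Omega$, and keep the indices with $\eta\le x_i\le1$. Consider simultaneous rotations in orthogonal planes,
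\[
k_t=\Big(\sqrt{A_0},\ \big(\sqrt{A_i}\cos\omega_it,\ \sqrt{A_i}\sin\omega_it\big)_i\Big),\qquad
A_i=\frac{2}{Tf}(x_i^{-2}-1),\quad A_0=1-\sum_iA_i .
\]
The sum $\sum_iA_i$ has limit at most $v/(\pi\Gamma\eta)$, so $A_0\ge0$ for small $v$ and large $T$. The squared speed is
\[
\sum_iA_i\omega_i^2\le\frac{\Omega^3}{\pi f}\int_0^1(1-x^2)\,dx=v^2 .
\]

The curve has period $T$. Translations of time therefore act by orthogonal maps that preserve $\tau_T$. By uniqueness they preserve $R_T$, so $\epsilon_{R_T}(k_t)$ does not depend on $t$. Write the corresponding precision as $F(\epsilon_K(T))=uf$. By (\ref{e:small}) it tends to infinity as $v\to0$, uniformly in $T\ge\ell$.

The operator $K_T$ has the double eigenvalues $(x_i^{-2}-1)/f$. The equality case of (\ref{e:dual}) gives
\[
\frac{\Phi(\tau_T)}T\ge\frac1T\sum_i\log\big(1+u(x_i^{-2}-1)\big)+U^*(uf).
\]
By concavity of the logarithm, $\log(1+u(x^{-2}-1))\ge-2\log x+(1-x^2)\log u$. Hence
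\[
\frac{\Phi(\tau_T)}T\ge\frac\Omega\pi\Big[a_1+a_2\log u+\frac{a_3}u\Big]\ge\frac\Omega\pi\Big[a_1+a_2+a_2\log\frac{a_3}{a_2}\Big],
\]
where
\[
a_1=-\frac{2\pi}{\Omega T}\sum_i\log x_i,\qquad a_2=\frac{\pi}{\Omega T}\sum_i(1-x_i^2),\qquad a_3=\frac{\pi u}{\Omega}\,U^*(uf).
\]
Let $T\to\infty$, then $v\to0$, then $\eta\to0$. The Riemann sums give $a_1\to1$ and $a_2\to1/3$, while (\ref{e:par}) gives $a_3\to1/3$. The last bracket tends to $4/3$, as required.
\end{proof}

The lower bound also holds against teachers that watch the student, since such a teacher may ignore what it sees. For the fleeing teacher, the value found in \cite{VKC} is $\frac1\pi(2v/\Gamma)^{1/2}$. This exceeds (\ref{e:const}) by the factor $\sqrt{3\pi/4}\approx1.53$, so at small $v$ no algorithm can guarantee a larger improvement against all reactive teachers. We do not determine the exact value of that game.

\subsection{Asymptotic behavior: Drift exponents}

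Suppose that the spectrum in Corollary \ref{c:stat} satisfies $\Lambda(\omega)\sim\Lambda_0|\omega|^{-b}$ at infinity, with $b>1$. Slow the drift down, replacing $K(t,t')$ by $K(\nu t,\nu t')$, and put $D=\nu^{b-1}$. As $\nu\to0$ the infimum in (\ref{e:stat}) tends to zero, so only large $f$ matter.

We have $\int_0^\infty\log(1+x^{-b})\,dx=\pi/\sin(\pi/b)$. By rescaling and dominated convergence, the bracket in (\ref{e:stat}) is therefore
\[
(1+o(1))\Big[\frac{(\Lambda_0Df)^{1/b}}{2\sin(\pi/b)}+\frac{\Gamma^2}{2f}\Big].
\]
Minimizing over $f$ gives
\begin{equation}\label{e:exp}
e^\infty\sim\frac{(b+1)\Gamma}{2\pi}\left[\frac{\Lambda_0D}{\big(b\,\Gamma^2\sin(\pi/b)\big)^b}\right]^{1/(b+1)} .
\end{equation}
In the terminology of \cite{VKC}, this is a continuum of universality classes with drift exponent $\delta=b+1$.

Random drift has $b=2$ and $\Lambda_0=2$, so $e^\infty\sim\frac3{2\pi}(D/2\Gamma)^{1/3}$. The stationary point of (\ref{e:vkc}) gives $\frac1\pi(2D/\Gamma)^{1/3}$. The ratio is $(27/32)^{1/3}$ at every noise level. Table \ref{tab} collects the noiseless constants.

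\begin{table}[htb]
\centering
\caption{Small drift and long times, without noise. The two entries of the last row refer to different classes of teachers.}\label{tab}
\medskip
\begin{tabular}{||l|c|c||}
\hline
 & Optimal Hebbian rule \cite{VKC} & All algorithms\\
\hline\hline
{\bf No drift} & $0.88\,\alpha^{-1}$ & $0.44\,\alpha^{-1}$ \cite{OH,BKMMZ}\\ \hline
{\bf Random drift} & $0.45\,D^{1/3}$ & $0.42\,D^{1/3}$\\ \hline
{\bf Bounded speed} & $0.63\,D^{1/4}$ (fleeing teacher) & $0.41\,D^{1/4}$ (worst fixed path)\\ \hline
\end{tabular}
\end{table}

Drift need not leave any residual error. If the curve spans a space of finite dimension $m$, take $f=T$ in (\ref{e:dual}). This gives $\Phi(\tau_T)\le\frac m2\log(1+T^2)+O(1)$. By (\ref{e:duncan}), the time average of $e_K$ tends to zero, whatever the speed of the teacher.

\section{Practical considerations: Estimating the drift}

The iteration (\ref{e:amp}) needs one quantity that the student is not given, the matrix $K^{(L)}$. Unmodulated Hebbian sums are enough to measure it. The algorithm $\mathcal A(n,L)$ has three steps.

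\begin{enumerate}
\item Split the $p$ examples into $L$ consecutive blocks $I_l$, of equal size up to rounding, and form
\[
{\bf V}_l=\frac{\sqrt{\pi/2}}{\kappa|I_l|}\sum_{\mu\in I_l}\sigma^\mu\Sv^\mu .
\]
\item Take the matrix with off-diagonal entries ${\bf V}_l\cdot{\bf V}_{l'}$ and unit diagonal. Let $\hat K$ be the nearest positive semidefinite matrix with unit diagonal, in Frobenius norm. Let $\hat c_l$ be the columns of $\hat K^{1/2}$.
\item Run $n$ sweeps of (\ref{e:amp}) with these vectors and $s=0$. Output $\J=M^n\hat c_L$.
\end{enumerate}
The output is arbitrary if $p<L$ or $\J=0$.

\begin{proof}[End of the proof of Theorem \ref{t:main}(a)]
We have $\E[\sigma^\mu\Sv^\mu]=\kappa\sqrt{2/\pi}\,\B^\mu$. The vectors ${\bf V}_l$ are therefore independent, their means are the block averages of the teacher, and their covariance matrices are at most $C/|I_l|$ times the identity. For $l\ne l'$, the product ${\bf V}_l\cdot{\bf V}_{l'}$ has variance $O(1/N)$. By (\ref{e:corr}) its mean tends to $K^{(L)}_{ll'}$.

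Projection on a closed convex set is continuous, and so is the matrix square root. Hence $\hat c_l\to c_l$ in probability. Lemma \ref{l:path} and (\ref{e:pos}) now give the stated limit. For fixed $L$, each sweep takes $O(pN)$ arithmetic operations and $p$ evaluations of $W$. The remaining work is on $L\times L$ matrices.
\end{proof}

The vectors ${\bf V}_l$ are poor estimates of the teacher when the blocks are short. Their errors are almost orthogonal in high dimension, however, so their scalar products are accurate. This is why ignorance of the drift costs nothing in the thermodynamic limit.

\section{Piecewise constant rules: The Wisconsin test}

In the Wisconsin test, studied numerically in \cite{VKC}, the teacher switches between unrelated rules without warning. Let the rules be independent uniform unit vectors, let the switches occur at finitely many fixed values of $\alpha$, and allow old rules to return. The curve $k_t$ then takes orthonormal values, and (\ref{e:fp}) is diagonal.

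Let $\alpha'$ be the total time spent so far under the current rule. Then $\epsilon=\epsilon_K(\alpha)$ solves
\[
\frac1\epsilon=1+\alpha'F(\epsilon),\qquad\text{so that}\qquad e_K\sim\frac1{\pi\Gamma\alpha'}\quad\text{as }\alpha'\to\infty .
\]
This is the Bayes error for a fixed teacher and $\alpha'N$ examples. In the limit of Theorem \ref{t:main}(a), the student is not slowed by examples of the other rules. When a rule returns, it resumes from the accuracy it had reached for that rule. It is told neither the switching times nor which rules coincide.

\section{Conclusions}

For paths independent of the examples, the best possible error of a large perceptron is determined by the correlation function of the path.

\begin{itemize}
\item {\bf The use of old examples:} The modulation function of \cite{KC,VKC} is the right one for unrestricted algorithms too. The improvement comes from applying it again to past examples, with fields that take later data into account.
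\item {\bf Learning the drift:} The same algorithm approaches the optimum for random, smooth and piecewise constant paths, because it measures the correlations it needs.
\item {\bf The hardest paths:} Speed alone does not determine the error. At small speed, the asymptotically hardest fixed paths spread their motion over a band of frequencies, with spectrum proportional to $(\Omega^2/\omega^2-1)_+$.
\item {\bf Open questions:} The exact optimum against teachers that react to the student remains unknown. We have evaluated (\ref{e:mm}) in closed form only for small speed, and we give no rates of convergence in $N$. The algorithm stores all the examples, and it assumes isotropic Gaussian inputs and a known noise level.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{HL} D.~P. Helmbold and P.~M. Long, Machine Learning {\bf 14}, 27 (1994).
\bibitem{Long} P.~M. Long, Machine Learning {\bf 37}, 337 (1999).
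\bibitem{HKY} S. Hanneke, V. Kanade and L. Yang, \emph{Learning with a drifting target concept}, Proc. ALT (2015).
\bibitem{Ma} M. Ma, G. Cao, J. Diakonikolas and I. Diakonikolas, \emph{Efficiently learning drifting halfspaces with Massart noise}, arXiv:2606.11149.
\bibitem{BS} M. Biehl and H. Schwarze, Europhys. Lett. {\bf 20}, 733 (1992); J. Phys. A {\bf 26}, 2651 (1993).
\bibitem{VKC} R. Vicente, O. Kinouchi and N. Caticha, \emph{Statistical mechanics of online learning of drifting concepts: a variational approach}, Machine Learning {\bf 32}, 179 (1998).
\bibitem{KC} O. Kinouchi and N. Caticha, J. Phys. A {\bf 25}, 6243 (1992); {\bf 26}, 6161 (1993).
\bibitem{OH} M. Opper and D. Haussler, Phys. Rev. Lett. {\bf 66}, 2677 (1991).
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA {\bf 116}, 5451 (2019).
\bibitem{Rangan} S. Rangan, \emph{Generalized approximate message passing for estimation with random linear mixing}, Proc. ISIT (2011).
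\bibitem{ZS} J. Ziniel and P. Schniter, IEEE Trans. Signal Process. {\bf 61}, 5270 (2013).
\bibitem{ALV} G. Arpino, X. Liu and R. Venkataramanan, \emph{Inferring change points in high-dimensional linear regression via approximate message passing}, Proc. ICML (2024).
\bibitem{NC} M.-T. Nguyen and R. Couillet, \emph{Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture}, arXiv:2303.02048.
\bibitem{MT} A. Montanari and D. Tse, \emph{Analysis of belief propagation for non-linear problems: the example of CDMA}, Proc. IEEE Information Theory Workshop (2006).
\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari, Inf. Inference {\bf 6}, 125 (2017).
\bibitem{Duncan} T.~E. Duncan, SIAM J. Appl. Math. {\bf 19}, 215 (1970).
\bibitem{Pinsker} M.~S. Pinsker, Probl. Inf. Transm. {\bf 16}, 120 (1980).
\bibitem{Thompson} A.~C. Thompson, Proc. Amer. Math. Soc. {\bf 14}, 438 (1963).
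\bibitem{BM} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory {\bf 57}, 764 (2011).
\bibitem{JM} A. Javanmard and A. Montanari, Inf. Inference {\bf 2}, 115 (2013).
\bibitem{GB} C. Gerbelot and R. Berthier, \emph{Graph-based approximate message passing iterations}, Inf. Inference {\bf 12}, 2562 (2023).
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, IEEE Trans. Inf. Theory {\bf 51}, 1261 (2005).
\bibitem{KMS} M. Kac, W.~L. Murdock and G. Szeg\H o, J. Rational Mech. Anal. {\bf 2}, 767 (1953).
\end{thebibliography}

\end{document}
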